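# SMOOTHED COMPLEXITY OF THE NESTED ITERATION FOR PIECEWISE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Newton-type iteration of Brugnano and Casulli solves the $n$-dimensional system $\max[l,\min(u,x)]+Tx=b$ exactly with $O(n^2)$ linear solves. Here $l$ and $u$ describe the bottom and the ceiling of an aquifer, and $T$ is taken to be a weakly diagonally dominant Stieltjes matrix or the Laplacian of a connected weighted graph. It is shown that the quadratic order is attained for every irreducible such $T$, but does not survive random roughness. Let the bottom elevations and the thicknesses receive independent Laplace and exponential perturbations, respectively, of scale $\sigma$, with $T$ and $b-l$ held fixed. Assume that the unperturbed system has a solution within maximum-norm distance $R$ of the box $[l,u]$ and, in the Laplacian case, that the aquifer is neither empty nor full. Then the expected number of linear solves until exact termination is $O\big((R/\sigma+\log n)^{3/2}\log^2 n\big)$, uniformly in $T$. The exponent $3/2$ cannot be lowered.

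**Key words.** piecewise linear systems, nested Newton method, finite termination, smoothed analysis, confined-unconfined aquifers

**AMS subject classifications.** 90C33, 90C53, 65Y20, 76S05

## 1. Introduction

This paper concerns the cost of solving

$$\max[l,\min(u,x)]+Tx=b, \tag{1}$$

where $l\le u$ and $b$ are given in $\mathbb R^n$, $n\ge2$. Inequalities and scalar functions act on each component, and $\mathbf 1$ is the vector of ones. Throughout, $T$ is symmetric, has nonpositive off-diagonal entries, and satisfies one of two conditions:

**T1.** $T\mathbf 1\ge0$ and $T$ is nonsingular;

**T2.** $T\mathbf 1=0$ and $T$ is irreducible.

These are the two classes of Brugnano and Casulli [3], restricted to the diagonally dominant matrices that their aquifer discretization produces. For diagonal $D\ge O$, the matrix $T+D$ has a nonnegative inverse, provided that $D\ne O$ under T2. The inverse is positive if $T$ is irreducible.

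In terms of the *thickness* $\delta=u-l$ and the *available water* $c=b-l$, system (1) reads

$$H(x)+Tx=c,\qquad H(x)=\min[\delta,(x-l)^+]. \tag{2}$$

Cell $i$ is *dry* if $x_i<l_i$ and *confined* if $x_i>u_i$. Under T2 it is always assumed that the aquifer is neither empty nor full:

$$0<\mathbf 1^Tc<\mathbf 1^T\delta. \tag{3}$$

Let $I_S$ be the diagonal matrix with ones on an index set $S$ and zeros elsewhere, and put $P(x)=I_{\{i:\,x_i\ge l_i\}}$ and $Q(x)=I_{\{i:\,x_i>u_i\}}$. The method of [3], with each loop run until its exit test is met, is as follows.

**ALGORITHM 1** (Brugnano and Casulli). Set $Q^0=O$. For $k=1,2,\dots$:

1. Set $P^{k,0}=I$. For $\nu=1,2,\dots$, solve
$$P^{k,\nu-1}(x^{k,\nu}-l)-Q^{k-1}(x^{k,\nu}-u)+Tx^{k,\nu}=c \tag{4}$$
and set $P^{k,\nu}=P(x^{k,\nu})$, until $(P^{k,\nu}-P^{k,\nu-1})(x^{k,\nu}-l)=0$.
2. Call the last inner iterate $x^k$ and set $Q^k=Q(x^k)$. Stop if $(Q^k-Q^{k-1})(x^k-u)=0$.

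Let $K$ be the number of outer iterations, $\nu_k$ the number of linear solves in the $k$th of them, and $\nu_{\rm tot}=\sum_k\nu_k$. The bound given in [3] is $n(n+1)/2$, whereas the tables there show $\nu_{\rm tot}\le6$ with up to about $32{,}000$ unknowns. It is natural to ask what makes the iteration slow: the matrix, or a finely tuned bottom and ceiling. Since no real aquifer is finely tuned, the question is posed here in the framework of smoothed analysis [13].

**DEFINITION 1.** Fix $T$, $c$, a reference bottom $\bar l$, and a reference thickness $\bar\delta\ge0$, which satisfies (3) under T2. A *$\sigma$-rough aquifer* is given by

$$l=\bar l+\xi,\qquad \delta=\bar\delta+\zeta,\qquad u=l+\delta,\qquad b=l+c,$$

where the $2n$ variables $\xi_i,\zeta_i$ are independent, $\xi_i$ has a positive density on $\mathbb R$, $\zeta_i$ has a positive density on $[0,\infty)$, and the logarithms of these densities are Lipschitz with constant $1/\sigma$.

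The basic example has Laplace $\xi_i$ and exponential $\zeta_i$ of scale $\sigma$. Let $\bar x$ solve the reference system, put $\bar u=\bar l+\bar\delta$, and let

$$R=\max_i\operatorname{dist}\big(\bar x_i,[\bar l_i,\bar u_i]\big) \tag{5}$$

be its largest overpressure or suction. For the basic example the main result is

$$\mathbb E\,\nu_{\rm tot}=O\big((R/\sigma+\ln n)^{3/2}\ln^2n\big). \tag{6}$$

All constants implied by $O(\cdot)$ are absolute. Thus no eigenvalue, condition number, or sparsity property of $T$ enters (6). The outer loop contributes the exponent $1/2$, the inner loop contributes the exponent $1$, and one family of examples attains both, up to logarithms. Without the perturbation, every irreducible $T$ admits data that need at least $n^2/4$ solves.

No subquadratic bound for the exact termination of Algorithm 1 appears to have been published. The one-level method of [2] has a bound linear in $n$, the nested policy iteration of [1] has a quadratic one, and the extension in [4] is concerned with convergence. Mesh independence of semismooth Newton methods [8] is a local property, and iteration counts for obstacle problems can grow under refinement [11]. Approximate solutions of related one-sided problems can be found in nearly linear time by other means [5], or in a number of active set steps governed by the square root of a condition number [7] (see also [14]). Smoothed analyses of policy iteration have given superpolynomial lower bounds for general Markov decision processes [6] and polynomial upper bounds for deterministic games [10].

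The main difficulty comes from the nesting. The outer iterates increase and the inner ones decrease, so that each inner loop depends on a matrix $Q^{k-1}$ that was selected using the same random data.

Section 2 describes the iterates and the worst case. The outer and inner loops are estimated in sections 3 and 4. Section 5 proves (6) and the optimality of its exponent, and section 6 concludes.

## 2. Structure of the iterates

The following facts are proved in [3, Theorems 1 and 2, Corollary 1, and their proofs].

**LEMMA 1.** *Algorithm 1 is well defined and ends at a solution of (1). All systems (4) are nonsingular, $P^{k,\nu}\ge Q^{k-1}$, and*

$$x^{k,1}\ge x^{k,2}\ge\dots\ge x^{k,\nu_k}=x^k,\qquad x^1\le x^2\le\dots\le x^K.$$

Every nonfinal pass of a loop changes a monotone binary matrix, so $K\le n+1$ and $\nu_k\le n+1$. Let $C_k=\{i:x^k_i>u_i\}$, with $C_0=\emptyset$. By the inner exit test,

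$$F_k(x^k)=c,\qquad F_k(x):=Q^{k-1}\delta+(I-Q^{k-1})(x-l)^++Tx. \tag{7}$$

Since $H(x)=(x-l)^+-(x-u)^+$, it follows that

$$H(x^k)+Tx^k=c-r^k,\qquad r^k:=(Q^k-Q^{k-1})(x^k-u)\ge0. \tag{8}$$

The algorithm stops exactly when $r^k=0$, that is, when $C_k=C_{k-1}$.

**LEMMA 2.** *Let $k\le K$. Under T2, there is $i\notin C_{k-1}$ with $x_i^k>l_i$. Under T1 or T2, $F_k(y)\le c$ implies $y\le x^k$, and $F_k(y)\ge c$ implies $y\ge x^k$. In particular, (7) determines $x^k$.*

*Proof.* Under T2 one has $\mathbf 1^TQ^{k-1}\delta<\mathbf 1^Tc$. For $k=1$ this is part of (3). For $k>1$ it follows by summing (8) at step $k-1$, where $r^{k-1}\ne0$. Summing (7) then gives the first claim.

Write $F_k(y)-F_k(x^k)=(T+D)(y-x^k)$, where $D\ge O$ is a diagonal matrix of difference quotients. Under T2 one can take $D_{ii}>0$ at the cell just found. Hence $(T+D)^{-1}\ge O$ in both cases. ∎

**LEMMA 3.** *Let $\|l-\bar l\|_\infty\le M$ and $\delta\ge\bar\delta$, and put $R^+=\max_i(\bar x_i-\bar u_i)^+\le R$. Then, for all $k\le K$,*

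$$\bar x-(R^++M)\mathbf 1\le x^k\le\bar x+M\mathbf 1. \tag{9}$$

*Consequently, no component of $x^K-x^1$ or of $l-x^k$ exceeds $2(R+M)$.*

*Proof.* Let $\bar H$ be the function (2) of the reference aquifer, and call the two bounds in (9) $y$ and $z$. Then $(y-l)^+\le\bar H(\bar x)\le H(z)$ and $Ty\le T\bar x\le Tz$. Therefore $F_1(y)\le c\le H(z)+Tz\le F_k(z)$, and Lemmas 1 and 2 give (9). The last claim uses $\bar l-\bar x\le R\mathbf 1$. ∎

Next, fix $k\le K$ and describe the inner loop relative to its limit $x^k$. Put

$$Z=\{i:x_i^k<l_i\},\qquad W=\{i\notin C_{k-1}:x_i^k\ge l_i\},$$

$$g=(l-x^k)^+,\qquad y^\nu=x^{k,\nu}-x^k\ge0.$$

Define $S_\nu$ by $I_{S_\nu}=P^{k,\nu}-Q^{k-1}$. These sets decrease from $S_0=Z\cup W$ to $S_{\nu_k}=W$. Subtracting (7) from (4) gives, for $0\le\nu<\nu_k$,

$$(T+I_{S_\nu})y^{\nu+1}=I_{S_\nu}g,\qquad S_{\nu+1}=\{i\in S_0:g_i\le y_i^{\nu+1}\}. \tag{10}$$

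If $S_\nu=W$, then $y^{\nu+1}=0$ and $S_{\nu+1}=W$, so that $\nu_k\le\nu+1$.

### 2.1. The worst case

No irreducible matrix is immune to a quadratic count.

**THEOREM 1.** *For every irreducible $T$ satisfying T1 or T2, there are $l<u$ and $b$ such that $\nu_{\rm tot}\ge\lfloor(n+1)^2/4\rfloor$.*

*Proof.* Let $\kappa\in(0,1]$ be a lower bound for all entries of all matrices $(T+I_S)^{-1}$ with $n\in S$. Put $\gamma=\kappa/2$ and $p=\lfloor(n-1)/2\rfloor$, and take

$$(l_i,u_i)=\begin{cases}(\gamma^i,\,1),&i\le p,\\ (-1,\,-\gamma^i),&p<i<n,\\ (-1,\,1),&i=n,\end{cases}\qquad c=H(0).$$

Since $l_n<0<u_n$, condition (3) holds, and $0$ is the only solution [3, Theorems 3 and 4]. Lemma 3, without perturbation, gives $-\gamma^{p+1}\mathbf 1\le x^k\le0$. At every outer step, therefore, $Z=\{1,\dots,p\}$, $n\in W$, and $\gamma^i\le g_i\le2\gamma^i$ on $Z$.

Suppose that $S_\nu\cap Z=\{j,\dots,p\}$ with $j\le p$. By (10), $y^{\nu+1}\ge\kappa\gamma^j\mathbf 1=2\gamma^{j+1}\mathbf 1$. Thus $y^{\nu+1}\neq0$, and only cell $j$ can leave. It follows that $\nu_k\ge p+1$.

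Suppose that $C_{k-1}=\{p+1,\dots,j-1\}$ with $p<j<n$. Then $W=\{j,\dots,n\}$. By (7), the vector $(T+I_W)x^k$ has components $-\gamma^i$ for $j\le i<n$ and zero otherwise. Hence $x^k\le-2\gamma^{j+1}\mathbf 1$. Thus $x^k$ is not the solution, and only cell $j$ can become confined. It follows that $K\ge n-p$, and $(p+1)(n-p)=\lfloor(n+1)^2/4\rfloor$. ∎

## 3. Number of outer iterations

Equation (7) uses the thickness of a cell only after the cell is confined, and its bottom only after the water has reached it. The remaining data can be drawn later. This is the principle of deferred decisions, familiar for random thresholds from Sellke's construction of epidemics [12].

**LEMMA 4.** *Consider a $\sigma$-rough aquifer.*

*(a) Fix $l$, $k\ge2$, and a set $C$. Condition on the event $\{K\ge k,\ C_{k-1}=C\}$ and on $(\delta_i)_{i\in C}$. Then $x^{k-1}$ and $x^k$ are determined. The other $\delta_i$ are independent, each with its original law conditioned on $\delta_i\ge x_i^{k-1}-l_i$.*

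*(b) Fix $\delta$, $k\ge1$, and a set $Z$. Condition on the event that $K\ge k$ and $Z$ is the dry set of $x^k$, and on $(l_i)_{i\notin Z}$. Then $x^k$ and $C_{k-1}$ are determined. The other $l_i$ are independent, each with its original law conditioned on $l_i>x_i^k$.*

*Proof.* Call the variables that have not been fixed *hidden*. Take a point of the event, and replace its hidden variables by any admissible values satisfying the stated inequalities.

In case (a), the hidden variables do not occur in $F_1,\dots,F_k$. Since the outer iterates increase, their cells remain unconfined at $x^1,\dots,x^{k-1}$. In case (b), their cells remain dry at $x^1,\dots,x^k$. In both cases, induction and the uniqueness in Lemma 2 show that the new run has the same $x^1,\dots,x^k$ and $C_1,\dots,C_{k-1}$, and belongs to the event.

Two points of the event that differ only in hidden variables also have the same $x^1,\dots,x^k$ and $C_1,\dots,C_{k-1}$, because each can be replaced by their componentwise maximum. Each nonempty section of the event is therefore exactly the stated product of half-lines. Independence now gives the result. ∎

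Every density $f$ in Definition 1 satisfies $f(s+h)\ge f(s)\exp(-h/\sigma)$ for $h\ge0$. Integration over $h$ yields

$$f(s)\le\frac1\sigma\int_s^\infty f(t)\,dt. \tag{11}$$

As the next proof shows, this means that each newly confined cell costs, on average, at least $\sigma$ units of water.

**THEOREM 2.** *Fix $l$, and let $\delta$ be as in Definition 1. Suppose that $\Lambda>0$ and that $x^K-x^1\le\Lambda\mathbf 1$ for all $\delta\ge\bar\delta$. With $\beta=\sqrt{\Lambda/\sigma}$, one has*

$$\Pr\{K>j+3\}\le n\beta^2\exp\Big(-\frac{j}{1+\beta}\Big),\qquad j=0,1,\dots.$$

*Proof.* For $k>K$ put $x^k=x^K$, $C_k=C_K$, and $r^k=0$. Let $m_k=\mathbf 1^Tr^k$ and $z^k=x^K-x^k\ge0$. For $k\ge2$ let

$$d^k=x^k-x^{k-1},\qquad w^k=H(x^k)-H(x^{k-1}),\qquad N_k=|C_k\setminus C_{k-1}|.$$

The vector $r^k$ is supported on $C_k\setminus C_{k-1}$, where $x^{k-1}\le u$. Hence $0\le r^k\le d^k$ for $k\ge2$. Moreover, by (8),

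$$r^k=Tz^k+H(x^K)-H(x^k). \tag{12}$$

First, the number of cells still to be confined is estimated. Condition as in Lemma 4(a), take $i\notin C_{k-1}$, and put $a=(x_i^{k-1}-l_i)^+$ and $a'=(x_i^k-l_i)^+$. Then $w_i^k=\min(\delta_i,a')-a$. By (11), the conditional probability that $i\in C_k$ is

$$\frac{\Pr\{a\le\delta_i<a'\}}{\Pr\{\delta_i\ge a\}}\le\frac1\sigma\int_a^{a'}\frac{\Pr\{\delta_i>s\}}{\Pr\{\delta_i\ge a\}}\,ds.$$

The integral is the conditional expectation of $w_i^k$. Therefore $\sigma\,\mathbb EN_k\le\mathbb E\,\mathbf 1^Tw^k$. Since $\mathbf 1^TTz^k=(T\mathbf 1)^Tz^k\ge0$, summation and (12) give

$$\mathbb E\sum_{j>k}N_j\le\frac1\sigma\,\mathbb E\,\mathbf 1^T[H(x^K)-H(x^k)]\le\frac{\mathbb Em_k}{\sigma}. \tag{13}$$

Next comes a deterministic energy estimate. Since $T$ is positive semidefinite and $z^{j-1}=z^j+d^j$,

$$2(d^j)^TTz^j\le(z^{j-1})^TTz^{j-1}-(z^j)^TTz^j.$$

Insert (12) into $\|r^j\|_2^2\le(d^j)^Tr^j$, use $H(x^j)\ge H(x^k)$ for $j>k$, and sum over $j$. The result is

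$$\sum_{j>k}\|r^j\|_2^2\le\tfrac12(z^k)^TTz^k+(z^k)^T[H(x^K)-H(x^k)]\le(z^k)^Tr^k\le\Lambda m_k. \tag{14}$$

Finally, $m_j\le\sqrt{N_j}\,\|r^j\|_2$. The Cauchy–Schwarz inequality, (13), and (14) thus imply

$$\mathbb E\sum_{j>k}m_j\le\Big(\mathbb E\sum_{j>k}N_j\Big)^{1/2}\Big(\mathbb E\sum_{j>k}\|r^j\|_2^2\Big)^{1/2}\le\beta\,\mathbb Em_k.$$

For $\tau_k=\mathbb E\sum_{j\ge k}m_j$ this says that $\tau_{k+1}\le\frac{\beta}{1+\beta}\tau_k$. Also $\tau_2\le n\Lambda$, because $r^j\le d^j$. If $K>j+3$, then $N_{j+3}\ge1$, and by (13) this has probability at most $\tau_{j+2}/\sigma$. The claim follows. ∎

*Remark 1.* The square root has the same form as in the active set bounds of [7, 14]. There it rests on a spectral gap. Here its place is taken by (13), which remains valid when $T$ is singular.

## 4. Number of inner iterations

By Lemma 4(b), the gaps $g_i$ of the dry cells are conditionally independent. The argument of section 3 cannot be repeated, however, because the first system in (10) already involves all of them. Instead, a long inner loop will be shown to force an unlikely pattern of gaps along a random walk whose law depends only on $T$.

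The matrix $\Pi=(I+T)^{-1}$ is nonnegative and satisfies $\Pi\mathbf 1\le\mathbf 1$. Let $(X_t)_{t\ge0}$ be the Markov chain with transition matrix $\Pi$, killed with the missing probability. Vectors are given the value $0$ after killing. In these terms, (10) is the classical forward improvement iteration for an optimal stopping problem (cf. [9]).

For $0\le a<a'$ put

$$A_0=\{j\in S_0:g_j\le a\},\qquad A_1=\{j\in S_0:a<g_j\le a'\}.$$

Let $\pi_L(i;a,a')$ be the probability that the chain started at $i$ visits at least $L$ *distinct* cells of $A_1$ before any visit to $A_0$.

**LEMMA 5.** *Let $L\ge1$ and $\nu+L\le\nu_k$, and suppose that $g\le a'$ on $S_\nu$. Then*

$$g_i\le a+(a'-a)\,\pi_L(i;a,a')\qquad\text{for all }i\in S_{\nu+L}.$$

*Proof.* For $\mu<\nu_k$ let $B_\mu=S_\mu\setminus S_{\mu+1}$. Let $v^\mu$ equal $g$ on $S_\mu$ and $y^{\mu+1}$ elsewhere. By (10), $y^{\mu+1}=\Pi v^\mu$, and the following hold:

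- $v^\mu\le\Pi v^\mu$ outside $B_\mu$, since equality holds outside $S_\mu$ and $g\le y^{\mu+1}$ on $S_{\mu+1}$;
- $v^\mu\le g$ on $S_0$, since $y^{\mu+1}<g$ on $S_0\setminus S_\mu$;
- $v^\mu=v^{\mu-1}=g$ on $B_\mu$, if $\mu\ge1$.

Start the chain at $i$, with a counter $\mu=\nu+L-1$. Stop as soon as it is killed or visits $A_0$. Until then, whenever it reaches $B_\mu$, lower $\mu$ by one if $\mu>\nu$, and stop if $\mu=\nu$.

This procedure ends almost surely. Under T1 the spectral radius of $\Pi$ is less than one. Under T2 the matrix $\Pi$ is positive, and $A_0\supseteq W\ne\emptyset$ by Lemma 2.

By the first and third properties, $v^\mu(X_t)$, evaluated with the current counter, is a bounded submartingale up to the stopping time. Its initial value is $g_i$. If the chain is killed or stops in $A_0$, the final value is at most $a$, by the second property.

Otherwise the final value is at most $a'$, and the chain has visited each of $B_{\nu+L-1},\dots,B_\nu$ while avoiding $A_0$. These are disjoint subsets of $S_\nu$, so it has visited $L$ distinct cells of $A_1$. Optional stopping gives the claim. ∎

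**THEOREM 3.** *Fix $\delta\ge\bar\delta$, and let $l$ be as in Definition 1. For $\Lambda>0$ and $0<\varepsilon<1$ put*

$$J=\lceil2\Lambda/\sigma\rceil+\lceil4\ln(2n/\varepsilon)\rceil,\qquad L=\lceil4\ln(2nJ/\varepsilon)\rceil.$$

*Then, for every $k\ge1$,*

$$\Pr\{K\ge k,\ \ l-x^k\le\Lambda\mathbf 1,\ \ \nu_k>JL+1\}\le2\varepsilon.$$

*Proof.* Condition as in Lemma 4(b). The sets $Z$, $W$, and $S_0$ are then fixed, and $g=0$ on $W$. The $g_j$, $j\in Z$, are independent, and their log-densities on $(0,\infty)$ are Lipschitz with constant $1/\sigma$. By (11), their densities do not exceed $1/\sigma$.

Define levels by $t_0=\Lambda$ and

$$h_p=\min(\sigma,t_p/2),\qquad t_{p+1}=t_p-h_p/2.$$

They decrease by $\sigma/2$ while $t_p\ge2\sigma$, and by the factor $3/4$ afterwards. Since $(3/4)^4<1/e$, one has $t_J\le\varepsilon\sigma/n$. Hence

$$\Pr\{g_j\le t_J\text{ for some }j\in Z\}\le\varepsilon. \tag{15}$$

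Fix $p<J$, and take $a'=t_p$ and $a=t_p-h_p$. Since $h_p\le\min(a,\sigma)$, every $j\in Z$ satisfies

$$\Pr\{a<g_j\le a'\}\le e\,\Pr\{a-h_p<g_j\le a\}\le e\,\Pr\{j\in A_0\}.$$

Thus, given the set $A_0\cup A_1$, its members belong to $A_1$ independently, each with probability at most $e/(1+e)<3/4$.

Now fix a trajectory of the chain, and list its distinct cells in order of first visit. The event defining $\pi_L$ requires the first $L$ listed members of $A_0\cup A_1$ to lie in $A_1$. With respect to $g$, this has probability at most $(3/4)^L$. The law of the chain does not depend on $g$, so Fubini's theorem gives

$$\mathbb E\,\pi_L(i;t_p-h_p,t_p)\le(3/4)^L.$$

By Markov's inequality, outside an event of probability at most $2nJ(3/4)^L\le\varepsilon$,

$$\pi_L(i;t_p-h_p,t_p)\le\tfrac12\qquad\text{for all $i$ and all }p<J. \tag{16}$$

Suppose that (16) holds, that the event in (15) does not occur, that $g\le\Lambda\mathbf 1$, and that $\nu_k>JL+1$. Lemma 5 shows by induction that $g\le t_p$ on $S_{pL}$ for $p=0,\dots,J$. Hence $S_{JL}=W$, which forces $\nu_k\le JL+1$. This contradiction proves the bound conditionally, and hence unconditionally. ∎

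## 5. Total cost on a rough aquifer

The two estimates can now be combined.

**THEOREM 4.** *Consider a $\sigma$-rough aquifer, with $T$ satisfying T1 or T2 and $R$ given by (5). Let $0<\eta<1/2$, and choose $M$ such that $\Pr\{\|\xi\|_\infty>M\}\le\eta$. Put*

$$\lambda=\ln(n/\eta),\qquad\rho=\frac{R+M}{\sigma}+\lambda.$$

*With probability at least $1-2\eta$, Algorithm 1 stops at an exact solution of the perturbed system with*

$$K=O(\rho^{1/2}\lambda),\qquad\max_k\nu_k=O(\rho\lambda),\qquad\nu_{\rm tot}=O(\rho^{3/2}\lambda^2).$$

*Proof.* Note that $\rho\ge\lambda>1$. If $\rho\ge n^2$, the bounds $K,\nu_k\le n+1$ suffice. Otherwise $\ln\rho\le2\lambda$.

Put $\Lambda=2\sigma\rho$. If $\|\xi\|_\infty\le M$, Lemma 3 bounds $x^K-x^1$ and all vectors $l-x^k$ by $\Lambda\mathbf 1$, for every $\delta\ge\bar\delta$.

For each such $\xi$, apply Theorem 2 with $\beta=\sqrt{2\rho}$ and $j=\lceil(1+\beta)\ln(4n\rho/\eta)\rceil$. This gives the bound on $K$, with failure probability at most $\eta/2$.

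For each $\delta$ and each $k\le n+1$, apply Theorem 3 with $\varepsilon=\eta/(4n+4)$. Then $J=O(\rho)$ and $L=O(\lambda)$, and the failure probabilities add up to at most $\eta/2$. ∎

**COROLLARY 1.** *Let the reference data be as in Definition 1, and let the perturbations be independent.*

*(a) If the $\xi_i$ are Laplace and the $\zeta_i$ are exponential, all of scale $\sigma$, then (6) holds.*

*(b) If the $\xi_i$ are $N(0,\sigma^2)$ variables and the $\zeta_i$ are absolute values of such variables, then (6) holds with $R/\sigma$ replaced by $(R/\sigma)\sqrt{\ln n}$.*

*Proof.* Take $\eta=(n+1)^{-2}$. Since $\nu_{\rm tot}\le(n+1)^2$, events of probability $O(\eta)$ contribute $O(1)$ to the expectation. For (a), use Theorem 4 with $M=\sigma\lambda$.

For (b), put $a=\sqrt{2\lambda}$. In the standard normal density, replace $t^2/2$ by $a|t|-a^2/2$ for $|t|>a$. This increases the function only on that set, where its new integral is $\sqrt{2/\pi}\,a^{-1}\exp(-\lambda)\le\eta/n$.

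After normalization, the new law has log-density with Lipschitz constant $a$ and is within total variation distance $\eta/n$ of the normal law. Theorem 4 applies to the corresponding perturbations, with $\sigma/a$ in place of $\sigma$ and $M=a\sigma$. It gives $\rho=aR/\sigma+3\lambda$. Returning to the $2n$ normal variables adds at most $2\eta$ to the failure probability. ∎

*Remark 2.* For a closed aquifer without sources, the scheme of [3, section 4] has $T\mathbf 1=0$, and $c$ is the previous water depth. Suppose, accordingly, that T2 and (3) hold for the reference data and that $0\le c\le\bar\delta$. For the reference system,

$$F_1\big((\min_i\bar l_i)\mathbf 1\big)\le c\le F_K\big((\max_i\bar u_i)\mathbf 1\big).$$

By Lemmas 1 and 2, one may then take $R\le\max_i\bar u_i-\min_i\bar l_i$. At a fixed ratio of relief to roughness, (6) gives $O(\ln^{7/2}n)$ expected solves, with a constant depending only on that ratio. The time step and the conductivities are arbitrary.

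*Remark 3.* The substitution $(x,l,u,b)\mapsto(-x,-u,-l,-b)$ turns the dual algorithm of [3, section 2.1] into Algorithm 1. All results therefore carry over to it, with the ceiling and the thickness perturbed and $u-b$ held fixed.

### 5.1. Optimality of the exponents

**THEOREM 5.** *Let $\sigma>0$, let $m\ge2$ be an integer, and put $n=m+m^2$. There are a tridiagonal $T$ satisfying T1 and reference data with $R/\sigma\le20m^2\ln(4n)$ such that, under the perturbation of Corollary 1(a), with probability at least $1/2$,*

$$K\ge\frac{m-1}{\log_2(10m^2)}\qquad\text{and}\qquad\nu_k\ge m^2\quad\text{for all }k\le K.$$

*Consequently, none of the exponents $1/2$, $1$, and $3/2$ of $\rho$ in Theorem 4 can be lowered, even at the price of further powers of $\ln n$. The same is true of the exponent $3/2$ in (6).*

*Proof.* Put $\Delta=4\sigma\ln(4n)$. With probability at least $1/2$, all $|\xi_i|$ and $\zeta_i$ are at most $\Delta/4$, and this is assumed below. Take $\bar\delta=2\Delta\mathbf 1$, and let $T$ consist of two uncoupled blocks, each numbered from $1$.

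The first block has $m$ cells and quadratic form $\sum_{j=1}^m(x_j-x_{j+1})^2$, with $x_{m+1}=0$. Let $\bar l_j=-\Delta$, $c_1=(4m+1)\Delta$, and $c_j=\Delta$ for $j>1$. Then $3\Delta/4\le u_j\le3\Delta/2$ and $0\le H_j\le9\Delta/4$. Summing the first $j$ equations of (2) gives

$$2m\Delta\le x_j-x_{j+1}\le5m\Delta,$$

for both the reference and the perturbed solution. Thus all $m$ cells are finally confined. Moreover, $\bar x$ and all outer iterates are at most $5m^2\Delta$ on this block.

Suppose that, within the block, $C_{k-1}\subseteq\{1,\dots,p\}$ with $1\le p<m$. By (7),

$$3x_j^k-x_{j-1}^k-x_{j+1}^k\le\Delta+l_j\le\Delta/4,\qquad p<j\le m.$$

For the sequence $\Delta/4+5m^2\Delta\,2^{p-j}$, the same left-hand side is at least $\Delta/4$. This sequence dominates $x_j^k$ at $j=p$ and $j=m+1$, and hence in between, by the maximum principle. So $x_j^k\le u_j$ whenever $2^{j-p}\ge10m^2$. The confined zone therefore advances by at most $\log_2(10m^2)$ cells per outer step, which proves the bound on $K$.

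The second block has $q=m^2$ cells and quadratic form

$$\omega\sum_{j=1}^q4^j(x_j-x_{j+1})^2,\qquad x_{q+1}=0,\qquad\omega=\frac{4^{-q-1}}{40q}.$$

Let $\bar l_j=j\Delta$ and $c_j=0$. On this block $\bar x$ and all $x^k$ vanish, so every cell is dry and $g=l$. Together with the first block, this gives $R\le5m^2\Delta$.

Suppose that $S_\nu$ meets the block in $\{1,\dots,p\}$, and write $y=y^{\nu+1}$. By (10) and $T\mathbf 1\ge0$, one has $0\le y_j\le\max_il_i\le2q\Delta$ on the block. Hence

$$|y_j-l_j|=|(Ty)_j|\le\Delta/40,\qquad j\le p.$$

For $j<p$ the differences $y_{j+1}-y_j$ therefore lie in $[0.45\Delta,\,1.55\Delta]$, and

$$y_j-l_j=\omega\,4^{j-1}\big[4(y_{j+1}-y_j)-(y_j-y_{j-1})\big]>0,$$

the last difference being absent for $j=1$. Only cell $p$ can leave at this step. All $q$ cells must leave before the loop ends, so $\nu_k\ge q$.

For these examples, with $\eta=1/8$ and $M=\sigma\lambda$, one has $\rho=O(m^2\ln m)$ and $\lambda=O(\ln m)$. Letting $m\to\infty$ proves the final assertions. ∎

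## 6. Conclusions

For matrices satisfying T1 or T2, the quadratic cost of the nested iteration is attained for every irreducible $T$ by a suitable choice of bottom, ceiling, and right-hand side. After independent Laplace and exponential perturbations of scale $\sigma$, the expected cost is at most of order $(1+R/\sigma)^{3/2}$ times a power of $\ln n$, uniformly in $T$. The exponent $3/2$ is optimal. Roughness of the thickness controls the outer loop, and roughness of the bottom controls the inner loop.

The analysis treats one system, with $T$ and $b-l$ independent of the perturbation. It does not cover the dependence that builds up over the time steps of a simulation, and it does not predict the particular counts of the smooth tests in [3]. The powers of $\ln n$ are not claimed to be optimal. The example in Theorem 5 uses strongly graded conductances, and whether a smaller exponent holds for uniformly elliptic discretizations is left open.
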